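# Prospect spanning implies zero alpha when short sales are allowed and tails are light

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a factor model that fails for mean-variance investors can succeed for prospect investors. Suppose that short sales are allowed, that there is no arbitrage, and that returns have a density and an exponential moment. We prove that the answer is then negative: factors that span for investors with S-shaped utility also span for all risk averters, and leave no alpha. For an open and dense set of distributions of $k$ factors, zero alpha follows with only $k+1$ moments. It is then enough that spanning holds for an arbitrarily small open family of investors, who may weight probabilities, provided their optimal portfolios are unique, nonzero and bounded. Examples show that spanning for risk averters does not imply prospect spanning, and that the reverse implication fails under short-sale bans and under stretched-exponential tails.

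## 1 Introduction

A trading strategy is called an anomaly when it has a nonzero alpha with respect to a factor model. By Huberman and Kandel (1987), such a strategy enlarges the Mean-Variance (MV) frontier of the factors. This verdict seems to depend on MV preferences. The investors of prospect theory (Tversky and Kahneman (1992)) are loss averse, avoid risk in gains and seek risk in losses. One may hope that they have no use for some anomalies, so that a factor model rejected by the MV criterion is adequate for them.

Arvanitis, Scaillet and Topaloglou (2020), henceforth AST, turn this hope into a testable hypothesis. The factors *prospect-span* an anomaly if every portfolio that uses the anomaly is dominated, for all S-shaped utilities, by a portfolio of the factors. AST test this hypothesis on long-only portfolios and read spanning as an explanation of the anomaly. This raises a prior question: which anomalies can be explained in that way?

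Our first contribution is to show that, when short sales are allowed and tails are light, none can. Assume a density, no arbitrage and an exponential moment. If the factors prospect-span a larger market, then every portfolio of that market is a mean-preserving spread of a factor portfolio (Theorem 4). Hence

$$\text{prospect spanning}\ \Longrightarrow\ \text{spanning for all risk averters}\ \Longrightarrow\ \text{zero alpha}.$$

The same holds if we require spanning only for investors above a given degree of loss aversion, under a participation condition.

The first implication does not come from an inclusion between classes of preferences. A concave function that is a limit of S-shaped functions is linear on losses, so no prospect investor is close to having quadratic utility. The proof uses analytic continuation instead. The optimal portfolios of a family of prospect investors trace out a surface. A dimension count shows that investors from outside the family choose from the same surface, and that they too ignore the anomaly. We then continue this property along a path of utilities that ends at an arbitrary risk averter.

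Our second contribution concerns narrow classes of preferences. For an open and dense set of factor distributions, an arbitrarily small open family of investors with well-posed demands already forces zero alpha (Theorem 9). These investors may weight probabilities, and returns need only finitely many moments. If tails are light or the factors are bounded below, we obtain a characterization: the family attaches no marginal value to an asset if and only if the asset is a factor portfolio plus noise with conditional mean zero. This condition does not depend on the family.

Ross (1978) characterizes fund separation for risk averters through conditional mean restrictions, and our use of such restrictions comes from there. Post (2002) and Arvanitis et al. (2019) develop the corresponding spanning tests. Chamberlain (1983) and Owen and Rabinovitch (1983) obtain separation under elliptical returns. For normal or elliptical returns, Levy and Levy (2004), Barberis and Huang (2008), Levy, De Giorgi and Hens (2012) and Ingersoll (2016) reconcile prospect theory with MV analysis. Ingersoll also shows that separation for prospect investors needs very restrictive conditions. Framstad (2026) gives sufficient conditions for separation, for all increasing utilities, in extensions of the elliptical family. These positive results for non-concave preferences start from a distributional form. We start from spanning itself and derive the pricing restriction, for any number of factors and with no parametric form. To our knowledge this implication is new. The role of the tails parallels the sharp Cramér–Wold theorems of Bélisle, Massé and Ransford (1997) and Cuesta-Albertos, Fraiman and Ransford (2007).

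Section 2 defines the spanning concepts and states the main theorem. Section 3 treats small families of investors and probability weighting. Section 4 gives three examples that mark the limits of the results, and Section 5 concludes. Appendix A proves the theorems and Appendix B the propositions.

## 2 Prospect Spanning and Spanning for Risk Averters

### 2.1 Spanning Concepts

Let $R$ be a random vector of $n$ returns, measured from the reference point. Portfolio $\lambda\in\mathbb R^n$ pays $W_\lambda=\lambda\cdot R$, with gain $W_\lambda^+$ and loss $W_\lambda^-$. Unless we say otherwise, the portfolio sets $\mathbb K\subseteq\mathbb L$ are nonempty affine subspaces of $\mathbb R^n$, so short sales are allowed.

The leading case is $R=(X,Y)$, with $k$ factors $X$ and one test asset $Y$. It has two standard versions.

- With *excess returns*, $\mathbb L=\mathbb R^{k+1}$ and $\mathbb K=\mathbb R^k\times\{0\}$.
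- With *full investment*, we also require the weights to sum to one.

In both, $\alpha$ is the intercept of the population regression of $Y$ on $X$.

The dominance relation below is that of Levy and Wiener (1998) and Levy and Levy (2002). The spanning concept is that of AST.

**Definition 1.** We write $\kappa\succcurlyeq_P\lambda$ if, for all $z>0$,
$$\mathbb E\min(W_\kappa^+,z)\ge\mathbb E\min(W_\lambda^+,z),\qquad \mathbb E\min(W_\kappa^-,z)\le\mathbb E\min(W_\lambda^-,z).\tag{1}$$
The set $\mathbb K$ *prospect-spans* $\mathbb L$ if for each $\lambda\in\mathbb L$ some $\kappa\in\mathbb K$ satisfies $\kappa\succcurlyeq_P\lambda$.

**Definition 2.** Put $U_v(\lambda)=\mathbb E\,v(W_\lambda)$. The set $\mathbb K$ *spans $\mathbb L$ for a class $V$* if $\sup_{\mathbb K}U_v=\sup_{\mathbb L}U_v$ for all $v\in V$. It *concave-spans* $\mathbb L$ if for each $\lambda\in\mathbb L$ some $\kappa\in\mathbb K$ satisfies $U_u(\kappa)\ge U_u(\lambda)$ for all concave $u:\mathbb R\to\mathbb R$.

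Concave spanning says that $W_\lambda$ is a mean-preserving spread of $W_\kappa$. It implies both second-order stochastic spanning and MV spanning.

For $\gamma\ge1$, let $V_\gamma$ be the class of bounded Lipschitz functions $v$ with $v(0)=0$ that are $C^2$ away from zero and satisfy
$$v'(w)>0,\quad w\,v''(w)<0\quad(w\neq0),\qquad\qquad v'(-x)\ge\gamma v'(x)\quad(x>0).$$
These are strictly S-shaped utilities with loss aversion at least $\gamma$. Each is a positive mixture of the functions $\min(w^+,z)$ and $-\min(w^-,z)$. So prospect spanning implies spanning for every $V_\gamma$.

### 2.2 The Main Theorem

**Assumption 3.** The vector $R$ has a Lebesgue density, $\mathbb E|R|^2<\infty$, and $\mathbb P(W_\lambda<0)>0$ for every $\lambda\ne0$.

The last requirement is the absence of arbitrage. We say that $R$ has *light tails* if $\mathbb E e^{a|R|}<\infty$ for some $a>0$. Bounded returns and Gaussian returns have light tails.

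When the zero portfolio is available, very loss averse investors may not trade at all, and their choices then reveal little. We exclude this by the participation condition
$$0\notin\mathbb K,\qquad\text{or}\qquad \mathbb EW_\kappa^+>\gamma\,\mathbb EW_\kappa^-\ \text{ for some }\kappa\in\mathbb K.\tag{2}$$

**Theorem 4.** *Suppose that Assumption 3 holds and that $R$ has light tails.*

1. *Let $\gamma\ge1$ satisfy (2). If $\mathbb K$ spans $\mathbb L$ for $V_\gamma$, then $\mathbb K$ concave-spans $\mathbb L$.*
2. *If $\mathbb K$ prospect-spans $\mathbb L$, then $\mathbb K$ concave-spans $\mathbb L$.*

**Corollary 5.** *Let $R=(X,Y)$ satisfy Assumption 3 and have light tails, and consider either excess returns or full investment. If $\alpha\ne0$, the factors do not prospect-span the enlarged market. Moreover, for every $\gamma$ satisfying (2), some investor in $V_\gamma$ is strictly better off with access to $Y$.*

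The corollary does not determine the sign of that investor's position. Read in reverse, it is a pricing result. If prospect investors of all tastes are content with $k$ funds, then expected returns are exactly linear in the betas on those funds. It follows that, under the assumptions of the corollary, a valid test of $\alpha=0$ is also a valid test of prospect spanning.

Large positions play no role. If $0\in\mathbb K$, part 1 of the theorem holds even when spanning is assumed only after intersecting both sets with a neighbourhood of the origin. We verify this at the end of the proof.

## 3 Small Families of Investors and Probability Weighting

One might try to rescue a factor model by keeping only preferences close to an experimental calibration. We now show that this fails for generic factors.

### 3.1 Preferences

A *value function* is a Lipschitz function $v$ with $v(0)=0$ that is $C^1$ away from zero. Fix weighting functions $\omega_\pm$ on $[0,1]$. We assume that they are absolutely continuous, with $\omega_\pm(0)=0$ and $\omega_\pm(1)=1$, and that their derivatives are square integrable and positive almost everywhere. This covers the weighting functions estimated by Tversky and Kahneman (1992), whose exponents exceed $1/2$. The criterion of cumulative prospect theory is
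$$U_v(\lambda)=\int_0^\infty\omega_+\big(\mathbb P(W_\lambda>x)\big)v'(x)\,dx-\int_{-\infty}^0\omega_-\big(\mathbb P(W_\lambda<x)\big)v'(x)\,dx.\tag{3}$$
For $\omega_\pm(p)=p$ it equals $\mathbb E\,v(W_\lambda)$.

Let $\mathcal D$ be the space of smooth functions $\delta$ with $\delta(0)=0$ whose derivative has compact support in $\mathbb R\setminus\{0\}$.

**Definition 6.** Let $v_0$ be a value function. A nonempty set $\mathcal N\subseteq v_0+\mathcal D$ is an *open family* if, for all $v\in\mathcal N$ and $\delta_1,\dots,\delta_s\in\mathcal D$, we have $v+\sum_jc_j\delta_j\in\mathcal N$ for all small $c\in\mathbb R^s$. It is *well posed* if each $U_v$, $v\in\mathcal N$, has a unique maximizer $\kappa(v)$ on $\mathbb K$, and these maximizers are nonzero and form a bounded set.

Every $C^2$ neighbourhood of a strictly S-shaped value function contains an open family of S-shaped functions. Well-posedness is an assumption on demand. Lemma 15 verifies it for families inside $V_\gamma$ when probabilities are not weighted.

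### 3.2 Generic Factors

We work with excess returns. Let $M(\kappa)$ be the $k\times(k+1)$ matrix with columns
$$\mathbb E\big[X(\kappa\cdot X)^m\big],\qquad m=0,\dots,k.$$
Its entries are polynomials in $\kappa\in\mathbb R^k$.

**Assumption 7.** (a) There are no nonzero $b,\kappa\in\mathbb R^k$ with $\mathbb E[b\cdot X\mid\kappa\cdot X]=0$. (b) The $k\times k$ minors of $M$ have no nonconstant common factor.

Part (a) says that no factor portfolio is pure noise relative to another. Neither part restricts the test asset.

**Proposition 8.** *Among absolutely continuous laws on $\mathbb R^k$ with $k+1$ finite moments, those that satisfy Assumption 7 form an open and dense set for the Wasserstein metric of order $k+1$.*

The *marginal value* of $Y$ to investor $v$ is the derivative of $U_v$ with respect to the weight on $Y$, evaluated at her optimal factor portfolio. It is zero whenever the factors span for that investor.

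**Theorem 9.** *Let $R=(X,Y)$ be excess returns that satisfy Assumptions 3 and 7, with $\mathbb E|R|^{k+1}<\infty$.*

1. *Let $\mathcal N$ be a well-posed open family for the criterion (3). If $Y$ has zero marginal value to every $v\in\mathcal N$, then $\alpha=0$.*
2. *Suppose also that $R$ has light tails or that $X$ is bounded below. Then $Y$ has zero marginal value to every member of such a family if and only if $\mathbb E[Y\mid X]=\beta\cdot X$ for some $\beta\in\mathbb R^k$.*
3. *If the factors prospect-span the enlarged market, then $\alpha=0$.*

Parts 1 and 2 do not use the S shape. Under the hypotheses of part 2, well-posed open families of concave, S-shaped and reverse S-shaped investors therefore agree on which assets have no marginal value. Part 3 allows power tails. Theorem 4 is needed for the factor distributions that Assumption 7 excludes, among them Gaussian factors when $k\ge2$.

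## 4 Limits of the Results

Prospect spanning is not vacuous. With Gaussian excess returns and $\alpha=0$, every portfolio is dominated at first order by a factor portfolio of equal variance. In general, however, it is strictly stronger than concave spanning. The next observation is elementary and in the spirit of Ingersoll (2016).

**Proposition 10.** *Let the excess returns $X$ satisfy Assumption 3, and let $\gamma\ge1$. There is a bounded $Y$ with a density and mean zero, independent of $X$, such that the factors concave-span the enlarged market but do not span it for $V_\gamma$.*

Short sales are essential to Theorem 4.

**Proposition 11.** *There are bounded returns $(X,Y)\in\mathbb R^2$ satisfying Assumption 3 such that $X$ prospect-dominates every convex combination of $X$ and $Y$. Yet $\alpha>0$, and one such combination has the mean of $X$ and a smaller variance.*

Our results therefore do not contradict the long-only findings of AST, but they change their interpretation. Under the distributional assumptions of Theorem 4, long-only prospect spanning of an asset with nonzero alpha always disappears once the sign constraints are lifted.

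The tail condition in Theorem 4 cannot be weakened to a stretched-exponential moment.

**Proposition 12.** *For every $\nu\in(0,1)$ there are excess returns $R=(X_1,X_2,X_3,Y)$ satisfying Assumption 3, with $\mathbb E\exp(|R|^\nu)<\infty$, that have the following property. The factors prospect-span the enlarged market, but an investor with a nondecreasing concave utility is strictly better off with access to $Y$.*

## 5 Conclusions

Consider an arbitrage-free market with short sales, in which returns have a density and light tails. We have shown that every MV anomaly in such a market is also an anomaly for prospect investors. For generic factors, this conclusion survives power tails with enough moments, probability weighting, and restriction to any well-posed open family of preferences.

Prospect spanning tests remain informative. They can detect zero-alpha assets that prospect investors value, and they can measure the effect of short-sale bans. In the markets covered by Theorem 4, however, S-shaped preferences can only lengthen the list of anomalies.

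## APPENDIX A: Auxiliary Lemmata and Proofs of the Theorems

We use Brouwer's invariance of domain: a continuous injection from an open subset of $\mathbb R^s$ into $\mathbb R^s$ has open image. In particular, no nonempty open subset of $\mathbb R^{s+1}$ injects continuously into $\mathbb R^s$.

Let $\Pi$ be the orthogonal projection onto the linear space $\mathbb L_0=\mathbb L-\mathbb L$. For $\lambda\neq0$, put
$$N(\lambda)=\{d\in\mathbb L_0:\ \mathbb E[d\cdot R\mid W_\lambda]=0\},\qquad S(\lambda)=\mathbb L_0\cap N(\lambda)^\perp .$$
The cdf $F_\lambda$ of $W_\lambda$ is continuous. Define $\pi_\lambda(x)=\omega_+'(1-F_\lambda(x))$ for $x>0$ and $\pi_\lambda(x)=\omega_-'(F_\lambda(x))$ for $x<0$. Since $F_\lambda(W_\lambda)$ is uniform, $\pi_\lambda(W_\lambda)$ is square integrable and almost surely positive. Set
$$\nabla U_v(\lambda)=\Pi\,\mathbb E\big[R\,v'(W_\lambda)\,\pi_\lambda(W_\lambda)\big].$$
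Without weighting, $\pi_\lambda=1$ and the normalization $v(0)=0$ is immaterial. Assumption 3 holds throughout this appendix.

### A.1 Three Lemmata

**Lemma 13.** *Let $v$ be a value function and $\lambda\ne0$.*

*(a) The criterion $U_v$ is Lipschitz. Its derivative at $\lambda$ in a direction $d\in\mathbb L_0$ is $d\cdot\nabla U_v(\lambda)$, and $\nabla U_v$ is continuous away from zero.*

*(b) We have $\nabla U_v(\lambda)\in S(\lambda)$. The vectors $\nabla U_\delta(\lambda)$, $\delta\in\mathcal D$, span $S(\lambda)$. Without weighting, so do the vectors $\nabla U_g(\lambda)$, where $g$ ranges over the sinusoids $\sin\tau w$ and $\cos\tau w$.*

*Proof.* (a) Suppose first that $\omega_\pm\in C^1[0,1]$. As $t\to0$, we have $\sup|F_{\lambda+td}-F_\lambda|\to0$ and $\int|F_{\lambda+td}-F_\lambda|\le|t|\,\mathbb E|d\cdot R|$. The mean value theorem gives
$$U_v(\lambda+td)-U_v(\lambda)=\int\pi_\lambda v'\,(F_\lambda-F_{\lambda+td})\,dx+o(t)=\mathbb E\big[\Gamma(W_{\lambda+td})-\Gamma(W_\lambda)\big]+o(t),$$
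where $\Gamma$ is a primitive of $\pi_\lambda v'$. The function $\pi_\lambda v'$ is bounded and continuous away from zero, and $\mathbb P(W_\lambda=0)=0$. Dominated convergence gives the derivative and its continuity. This step uses neither monotonicity of $\omega_\pm$ nor their value at $1$.

In general, let $q_\lambda$ be the quantile function of $W_\lambda$. By Fubini's theorem,
$$U_v(\lambda)=\int_0^1\big[v(q_\lambda(p)^+)\,\omega_+'(1-p)+v(-q_\lambda(p)^-)\,\omega_-'(p)\big]\,dp .$$
Since $\|q_\lambda-q_{\lambda'}\|_2\le\|W_\lambda-W_{\lambda'}\|_2$, the criterion is Lipschitz. Now approximate $\omega_\pm'$ in $L^2$ by continuous functions. By the Cauchy–Schwarz inequality, the difference quotients of $U_v$ and the vector $\nabla U_v$ change by at most a constant times the $L^2$ error, uniformly in $\lambda$ and $t$. This proves (a).

(b) If $d\in N(\lambda)$, conditioning on $W_\lambda$ gives $d\cdot\nabla U_v(\lambda)=0$. Conversely, let $d\in\mathbb L_0$ be orthogonal to every $\nabla U_\delta(\lambda)$. Then the finite signed measure $\mathbb E[(d\cdot R)\pi_\lambda(W_\lambda);\,W_\lambda\in dx]$ vanishes away from zero, so $d\in N(\lambda)$. For sinusoids, use the uniqueness of Fourier transforms. ∎

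**Lemma 14.** *Let $\mathcal N$ be a well-posed open family with $\nabla U_v(\kappa(v))=0$ for all $v\in\mathcal N$. Let $v_1\in\mathcal N$ maximize $\dim S(\kappa(v))$, and call the maximum $s$. There is a continuous injection $c\mapsto\kappa_c$ from an open ball around $0\in\mathbb R^s$ into $\{\kappa(v):v\in\mathcal N\}$ such that $\kappa_0=\kappa(v_1)$ and $\dim S(\kappa_c)=s$ for all $c$.*

*Proof.* Choose $\delta_1,\dots,\delta_s\in\mathcal D$ whose gradients at $\kappa(v_1)$ are linearly independent. For small $c$, put $\kappa_c=\kappa(v_1+\sum_jc_j\delta_j)$. The criterion is jointly continuous in $(c,\kappa)$, and its maximizers are unique and bounded. Hence $\kappa_c$ is continuous.

On a small ball, the vectors $\nabla U_{\delta_j}(\kappa_c)\in S(\kappa_c)$ remain independent. By maximality, $\dim S(\kappa_c)=s$. The equation
$$\nabla U_{v_1}(\kappa_c)+\sum_jc_j\nabla U_{\delta_j}(\kappa_c)=0$$
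then determines $c$ from $\kappa_c$, so the map is injective. If $s=0$, the ball is a point and the claim is trivial. ∎

In the next lemma and in Section A.2, probabilities are not weighted.

Call a real function $p$ *band-limited* if $p'$ extends to an entire function with $|p'(z)|\le Ce^{C|\operatorname{Im}z|}$ for some $C$. These functions form a vector space that contains the sinusoids. Their second derivatives are bounded on $\mathbb R$, by Cauchy's estimate. If $R$ has light tails, then $\nabla U_p$ is real analytic on $\mathbb R^n$. Indeed, $R\,p'(\lambda\cdot R)$ is holomorphic in $\lambda$ and has an integrable majorant when $|\operatorname{Im}\lambda|$ is small.

Let $\xi$ have density proportional to $(\sin x/x)^4$. For a Lipschitz function $f$ and $\sigma>0$, put $f^\sigma(w)=\mathbb Ef(w+\sigma\xi)$. The bound $|\sin z/z|\le Ce^{|\operatorname{Im}z|}/(1+|z|)$ shows that $f^\sigma$ is band-limited. It is concave if $f$ is. As $\sigma\to0$, we have $f^\sigma\to f$ uniformly, and $(f^\sigma)'\to f'$ boundedly at the continuity points of $f'$.

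**Lemma 15.** *Assume (2). There is $\kappa_*\in\mathbb K$ such that, for every large $\rho>|\kappa_*|$, there are a well-posed open family $\mathcal N\subseteq V_\gamma$ and a constant $m>0$ with the following properties. For each $v\in\mathcal N$:*

*(i) $U_v(\kappa)\le U_v(\kappa_*)-1$ whenever $\kappa\in\mathbb K$ and $|\kappa|\ge\rho$;*

*(ii) for all small $\sigma$, the Hessian of $U_{v^\sigma}$ is at most $-mI$ on $\{|\lambda|\le\rho\}$.*

*Proof.* If $0\notin\mathbb K$, take any $\kappa_*\in\mathbb K$ and put $\varepsilon_0=1/2$. Otherwise, a small multiple $\kappa_*$ of the portfolio in (2) satisfies
$$2\varepsilon_0:=\mathbb E\big[1-e^{-W_{\kappa_*}^+}\big]-\gamma\,\mathbb EW_{\kappa_*}^-\in(0,1).$$
For $\eta\in(0,1)$, to be chosen below, take the piecewise exponential value function (see Köbberling and Wakker (2005))
$$v_0(w)=1-e^{-w}\quad(w\ge0),\qquad v_0(w)=-\gamma\,(1-e^{\eta w})/\eta\quad(w<0).$$
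Let $\mathcal N$ consist of the functions $v\in v_0+\mathcal D$ with $\sup|v-v_0|<\varepsilon_0$ such that, for all $x>0$,
$$v'(-x)>\gamma v'(x)>0,\qquad 0<v''(-x)<2\gamma\eta,\qquad v''(x)<-e^{-x}/2 .$$
Then $v_0\in\mathcal N\subseteq V_\gamma$. The inequalities are strict, and finitely many perturbations affect the derivatives only on a compact set away from zero. So $\mathcal N$ is an open family.

(i) By Assumption 3, $b:=\min_{|e|=1}\mathbb EW_e^->0$. Let $\rho b\ge\mathbb E|W_{\kappa_*}|+4$, and then let $\eta\rho^2\mathbb E|R|^2\le2$. The function $(1-e^{-\eta x})/\eta$ is increasing and is at least $x-\eta x^2/2$ for $x\ge0$. Hence, for $|\kappa|\ge\rho$,
$$U_v(\kappa)\le\tfrac32-\gamma(\rho b-1)\le-\gamma\,\mathbb E|W_{\kappa_*}|-\tfrac32\le U_v(\kappa_*)-1.$$

(ii) By continuity and compactness,
$$m_0:=\min_{|d|=|e|=1}\mathbb E\big[(d\cdot R)^2\,1_{\{e\cdot R>0\}}\exp(-\rho|R|)\big]>0 .$$
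The jump of $v'$ at zero is $1-\gamma\le0$. Thus, as a measure, $v''\le2\gamma\eta-\frac12e^{-w}1_{\{w>0\}}$. For small $\sigma$ we have $e^{-1}\mathbb P(0<\sigma\xi<1)\ge1/8$, and so
$$(v^\sigma)''(w)\le2\gamma\eta-\tfrac1{16}e^{-w}1_{\{w\ge0\}}.$$
For $|\lambda|\le\rho$, write $\lambda=|\lambda|e$ with $|e|=1$. For unit $d$ we obtain
$$\mathbb E\big[(d\cdot R)^2(v^\sigma)''(W_\lambda)\big]\le2\gamma\eta\,\mathbb E|R|^2-m_0/16 .$$
Choosing $\eta$ small gives (ii) with $m=m_0/32$.

Letting $\sigma\to0$ shows that $U_v$ is strongly concave on the ball of radius $\rho$. By (i), it has a unique maximizer on $\mathbb K$, of norm less than $\rho$. If $0\in\mathbb K$, then $U_v(\kappa_*)\ge\varepsilon_0>0=U_v(0)$. So the maximizer is nonzero, and $\mathcal N$ is well posed. ∎

### A.2 Proof of Theorem 4

We begin with part 1. In Steps 1 to 3, $u$ is a concave band-limited function such that $U_u(\kappa)\to-\infty$ as $|\kappa|\to\infty$ in $\mathbb K$. We show that $\sup_{\mathbb K}U_u=\sup_{\mathbb L}U_u$.

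*Step 1: an analytic investor with the same optimum as a prospect investor.* Apply Lemma 15 with $\rho$ so large that also $U_u(\kappa)<U_u(\kappa_*)$ for all $\kappa\in\mathbb K$ with $|\kappa|=\rho$. Put $B=\{\kappa\in\mathbb K:|\kappa|\le\rho\}$. The interior and boundary of $B$ are taken relative to $\mathbb K$.

By spanning, each $\kappa(v)$ maximizes $U_v$ on $\mathbb L$. Hence
$$\nabla U_v(\kappa(v))=0\qquad(v\in\mathcal N).\tag{4}$$
Take $v_1$, $s$ and $\kappa_c$ from Lemma 14. Every $\kappa_c$ is interior to $B$.

Choose sinusoids $g_1,\dots,g_s$ whose gradients form a basis of $S(\kappa_0)$. For small $c$, their gradients at $\kappa_c$ are still independent. Since $\dim S(\kappa_c)=s$,
$$\nabla U_{g_1}(\kappa_c),\dots,\nabla U_{g_s}(\kappa_c)\ \text{ is a basis of }S(\kappa_c).\tag{5}$$

The vector $\nabla U_{v_1^\sigma}(\kappa_0)$ lies in $S(\kappa_0)$, and it tends to $\nabla U_{v_1}(\kappa_0)=0$ as $\sigma\to0$. So there are coefficients $b_j(\sigma)\to0$ such that the band-limited function
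$$p_0=v_1^\sigma+\sum_jb_j(\sigma)g_j$$
satisfies $\nabla U_{p_0}(\kappa_0)=0$. By Lemma 15 we can fix $\sigma$ so small that the Hessian of $U_{p_0}$ is at most $-(m/2)I$ on $B$, and $U_{p_0}<U_{p_0}(\kappa_*)$ on the boundary of $B$. Define
$$p_t=(1-t)p_0+tu .$$
These functions need not be S-shaped, so the spanning hypothesis does not apply to them directly.

*Step 2: a dimension count.* The vector $\nabla U_{p_t}(\kappa_c)$ lies in $S(\kappa_c)$. By (5), there is a unique $a(c,t)\in\mathbb R^s$ with
$$\nabla U_{p_t}(\kappa_c)+\sum_ja_j(c,t)\,\nabla U_{g_j}(\kappa_c)=0.\tag{6}$$
The map $a$ is continuous, and $a(0,0)=0$. Consider
$$\Theta(c,t)=(a(c,t),t)$$
on a neighbourhood of the origin of $\mathbb R^{s+1}$.

For $(a,t)$ near zero, the criterion of the utility $p_t+\sum_ja_jg_j$ is strictly concave on $B$. It therefore has at most one critical point there. By (6), $\Theta(c,t)=\Theta(c',t)$ implies $\kappa_c=\kappa_{c'}$, and hence $c=c'$. Thus $\Theta$ is injective near the origin.

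By invariance of domain, the image of $\Theta$ contains $(0,t)$ for all small $t$. For each such $t$, equation (6) provides an interior point $\kappa_c$ of $B$ with $\nabla U_{p_t}(\kappa_c)=0$.

*Step 3: analytic continuation.* Let $0\le t<1$. The Hessian of $U_{p_t}$ is at most $-(1-t)(m/2)I$ on $B$, and $U_{p_t}<U_{p_t}(\kappa_*)$ on the boundary of $B$. So $U_{p_t}$ has a unique maximizer $\kappa^t$ on $B$. This point is interior, and it is the only solution in $B$ of the first-order conditions along $\mathbb K$. By the analytic implicit function theorem, $\kappa^t$ is real analytic in $t$. So is
$$G(t)=\nabla U_{p_t}(\kappa^t),$$
the gradient along the larger set $\mathbb L$.

By Step 2, $G(t)=0$ for all small $t\ge0$. Hence $G$ vanishes on $[0,1)$. Any limit point $\kappa\in B$ of $\kappa^t$ as $t\uparrow1$ satisfies $\nabla U_u(\kappa)=0$. Since $U_u$ is concave, this $\kappa\in\mathbb K$ maximizes it on $\mathbb L$.

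*Step 4: all Lipschitz concave utilities.* Let $u$ be concave and Lipschitz. If $\sup_{\mathbb K}U_u=\infty$, the two suprema agree. Otherwise, Steps 1 to 3 apply to $(u-\varepsilon|\cdot|)^\sigma$ for all $\varepsilon,\sigma>0$, because $\mathbb E|W_\kappa|$ grows linearly in $|\kappa|$. Letting $\sigma\to0$ gives
$$\sup_{\mathbb K}U_u\ge U_u(\lambda)-\varepsilon\,\mathbb E|W_\lambda|\qquad(\lambda\in\mathbb L).$$
Letting $\varepsilon\to0$ gives $\sup_{\mathbb K}U_u=\sup_{\mathbb L}U_u$.

*Step 5: one portfolio for all risk averters.* This is a standard minimax argument; compare Arvanitis et al. (2019). Fix $\lambda\in\mathbb L$, $\varepsilon>0$ and Lipschitz concave functions $u_1,\dots,u_r$. Consider the vectors $y\in\mathbb R^r$ for which some $\kappa\in\mathbb K$ satisfies $y_i\le U_{u_i}(\kappa)-U_{u_i}(\lambda)$ for all $i$. They form a convex set that is closed under decreasing coordinates.

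If this set omitted $(-\varepsilon,\dots,-\varepsilon)$, separation would give a convex combination $u$ of the $u_i$ with $\sup_{\mathbb K}U_u\le U_u(\lambda)-\varepsilon$. That contradicts Step 4. Hence the closed sets
$$\{\kappa\in\mathbb K:\ U_u(\kappa)\ge U_u(\lambda)-\varepsilon\},$$
indexed by $\varepsilon>0$ and Lipschitz concave $u$, have the finite intersection property. Those with $u=-|\cdot|$ are compact, so all of them share a point $\kappa$. Every concave function on $\mathbb R$ is a decreasing limit of Lipschitz concave functions. Monotone convergence completes the proof of part 1.

*Part 2.* If (2) holds with $\gamma=1$, apply part 1. Otherwise $\mathbb K$ and $\mathbb L$ are linear spaces, and every portfolio in $\mathbb K$ has mean zero. Letting $z\to\infty$ in (1) gives $\mathbb EW_\lambda\le0$ on $\mathbb L$, and hence $\mathbb EW_\lambda=0$. By Jensen's inequality, $\kappa=0$ then serves for every $\lambda$. ∎

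*Position limits.* Part 1 used spanning only to obtain (4). Suppose $0\in\mathbb K$ and $v\in\mathcal N$. For $t>0$, the utility $v(\cdot/t)$ belongs to $V_\gamma$ and has optimum $t\kappa(v)$. For small $t$, this point is interior to any given neighbourhood of the origin. So spanning within that neighbourhood already gives (4).

*Proof of Corollary 5.* Let $\mu$ and $\Sigma$ be the mean and the positive definite covariance matrix of $R$. For each attainable mean, $\mathbb L$ has a unique portfolio of least variance. Under concave spanning, all these portfolios lie in $\mathbb K$. In both versions of the model, their linear span contains $\Sigma^{-1}\mu$. The last coordinate of $\Sigma^{-1}\mu$ is $\alpha$ divided by the residual variance of $Y$. So concave spanning implies $\alpha=0$, and Theorem 4 gives both claims. ∎

### A.3 Proof of Theorem 9

We identify $\mathbb K$ with $\mathbb R^k$.

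*Part 1.* Zero marginal value and optimality on $\mathbb K$ give $\nabla U_v(\kappa(v))=0$, so Lemma 14 applies. By Assumption 7(a), $N(\kappa)$ contains no nonzero vector of the form $(b,0)$. Hence $\dim N(\kappa)\le1$ and $s\ge k$. The map $c\mapsto\kappa_c$ is a continuous injection into $\mathbb R^k$. Invariance of domain shows that $s=k$ and that its image $O$ is open.

For $\kappa\in O$, the line $N(\kappa)$ is spanned by a vector $(-\beta(\kappa),1)$. That is,
$$\mathbb E\big[Y-\beta(\kappa)\cdot X\,\big|\,\kappa\cdot X\big]=0.\tag{7}$$
Let $y(\kappa)$ be the row vector with entries $\mathbb E[Y(\kappa\cdot X)^m]$, $m=0,\dots,k$. Then (7) gives $y(\kappa)=\beta(\kappa)^\top M(\kappa)$ on $O$.

By Assumption 7(b), some $k\times k$ minor of $M$ is a nonzero polynomial. Let $O'$ be the nonempty open subset of $O$ where it does not vanish. On $O'$, Cramer's rule identifies $\beta$ with a vector of rational functions. These are homogeneous of degree zero, because column $m$ of $M$ and entry $m$ of $y$ are both homogeneous of degree $m$.

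The equation $y=\beta^\top M$ is now an identity between rational functions. Multiplying by adjugate matrices shows that $D\beta$ is polynomial for every $k\times k$ minor $D$. The reduced denominator of each $\beta_i$ therefore divides all the minors, and is constant by Assumption 7(b). Thus $\beta$ is polynomial and homogeneous of degree zero, so it is constant.

Put $Z=Y-\beta\cdot X$. By (7), $\mathbb EZ=0$ and $\kappa\cdot\mathbb E[ZX]=0$ for all $\kappa\in O'$. Hence $\mathbb E[ZX]=0$. So $\beta$ is the regression slope, and $\alpha=0$.

*Part 2.* By (7), the function $\Phi(\kappa)=\mathbb E[Ze^{i\kappa\cdot X}]$ vanishes on $O'$. With light tails it is real analytic, so it vanishes everywhere.

Suppose instead that $X$ is bounded below, and let $e_j$ be a coordinate vector. The function $t\mapsto\Phi(\kappa+te_j)$ extends holomorphically to the upper half-plane and is continuous up to the real line. If it vanishes on an interval, it vanishes identically, by Schwarz reflection. Start from an open box inside $O'$ and apply this to one coordinate at a time. Again $\Phi\equiv0$.

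In either case, uniqueness of Fourier transforms gives $\mathbb E[Z\mid X]=0$.

Conversely, suppose $\mathbb E[Y\mid X]=\beta\cdot X$. By Lemma 13, the marginal value of $Y$ equals the derivative of $U_v$ in the factor direction $\beta$. This derivative vanishes at $\kappa(v)$.

*Part 3.* Assumption 7(b) implies $\mathbb EX\ne0$. Otherwise at most one minor of $M$ would be nonzero, and it would have positive degree. So (2) holds with $\gamma=1$. Lemma 15 needs only second moments, and it supplies a well-posed open family in $V_1$. Part 1 applies to this family. ∎

## APPENDIX B: Proofs of the Propositions

### B.1 Proof of Proposition 8

It suffices to show that each part of Assumption 7 is open and dense.

*Part (a).* This part holds if and only if, for each pair of unit vectors $(b,\kappa)$, some bounded continuous $h$ has $\mathbb E[(b\cdot X)h(\kappa\cdot X)]\ne0$. The expectation is jointly continuous in $b$, $\kappa$ and the law. By compactness, the condition is open among all laws with $k+1$ moments.

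For density, mix an absolutely continuous law with a small mass on each of $3k$ points whose coordinates are algebraically independent. Any $k$ of the points are linearly independent. So are the differences along any $k$ edges of a forest on the points. For $\kappa\neq0$, it follows that at most $2(k-1)$ points share their value of $\kappa\cdot x$ with another point.

Let $x$ be one of the remaining points. The event $\{\kappa\cdot X=\kappa\cdot x\}$ has positive probability, and $X=x$ almost surely on it. Thus $\mathbb E[b\cdot X\mid\kappa\cdot X]=0$ forces $b\cdot x=0$ at $k$ independent points, so $b=0$. The mixture satisfies (a). By openness, so does its convolution with a narrow Gaussian law.

*Part (b).* This part depends only on the moments of order at most $k+1$. For a fixed degree, divisibility of all minors by a nonzero form is a Zariski-closed condition on the moments and the projective class of the form. Only finitely many degrees matter. By elimination theory, the moment vectors that violate (b) form an algebraic set. This gives openness.

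To see that this algebraic set is proper, take the formal moments of independent variables $X_i$ whose first $k$ cumulants equal $1$ and whose next cumulant equals $i$. The relation between moments and cumulants writes $M(\kappa)$ as $C(\kappa)$ times a unit upper triangular matrix, where row $i$ of $C(\kappa)$ is
$$(1,\kappa_i,\dots,\kappa_i^{k-1},\,i\kappa_i^k).$$
The minor of the first $k$ columns is the Vandermonde determinant. So an irreducible common factor would be some $\kappa_i-\kappa_j$. But $C(\kappa)$ has rank $k$ when $\kappa_i=\kappa_j\ne0$ and there are no other ties. Hence there is no common factor.

Finally, take any density and multiply it by $1+h$, where $h$ is a small mean-zero function that is a polynomial of degree at most $k+1$ on a large ball and zero outside. The Gram matrix of the monomials on the ball is positive definite. So the resulting moment vectors fill a neighbourhood of the original one. A proper algebraic set contains no such neighbourhood, which gives density. ∎

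### B.2 Proof of Proposition 10

Concave spanning follows from Jensen's inequality for any independent $Y$ with mean zero.

By Assumption 3, $q:=\max_{|e|=1}\mathbb P(e\cdot X>0)<1$. Take $v(w)=1-e^{-w}$ on gains and $v(w)=-\gamma(1-e^{w})$ on losses. Then $v\in V_\gamma$ and $\sup_{\mathbb K}U_v\le q$. Choose a bounded $Y$ with a density and mean zero such that $\mathbb P(Y>0)-\gamma\,\mathbb P(Y<0)>q$. The left side is the limit of $\mathbb Ev(tY)$ as $t\to\infty$. Hence $\sup_{\mathbb L}U_v>q$. ∎

### B.3 Proof of Proposition 11

Let $G$, $H$ and $Z$ be independent and uniform on $[5,6]$, $[2,3]$ and $[-1,1]$. Using an independent draw, put
$$(X,Y)=\begin{cases}(G,\ G+Z)&\text{with probability }2/3,\\(-H+Z,\ -H)&\text{with probability }1/3.\end{cases}$$
This vector has a density. A portfolio whose weights do not sum to zero loses in one of the two states when $Z$ is small. Any other nonzero portfolio pays a nonzero multiple of $Z$ in each state. So Assumption 3 holds.

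For $\theta\in[0,1]$, the payoff $W^\theta=(1-\theta)X+\theta Y$ equals $G+\theta Z>0$ in the first state and $-H+(1-\theta)Z<0$ in the second. Relative to $X$, its gain is a mean-preserving spread and its loss is a mean-preserving contraction. Since $\min(\cdot,z)$ is concave, $X$ dominates $W^\theta$ in the sense of (1).

Every $W^\theta$ has mean $17/6$. Let $V$ be the variance obtained by setting $Z=0$. Then
$$\operatorname{Var}W^\theta=V+\frac{2\theta^2+(1-\theta)^2}{9},$$
which is smallest at $\theta=1/3$. The regression slope of $Y$ on $X$ is $V/(V+1/9)<1$, so $\alpha>0$. ∎

### B.4 Proof of Proposition 12

We first build a market in which a risk averter's optimum is prospect-dominated with room to spare. We then alter the laws of portfolios only in a narrow cone around that optimum. Fourier perturbations of this kind are a classical source of counterexamples to Cramér–Wold type statements; see Bélisle, Massé and Ransford (1997). Throughout, $u(w)=-((1-w)^+)^2$.

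*Step 1: strict dominance.* With probability $1-\varepsilon$, let $(X_1,X_2)$ have the law of Section B.3. With probability $\varepsilon$, let it be uniform on $[1,2]\times[-9,-8]$. Let $(X_3,Y)$ be independent of this pair and uniform on the unit disc. Call the joint law $P_\varepsilon$, and put
$$e_1=(1,0,0,0),\qquad \Lambda=\{\pm(1-\theta,\theta,0,0):\ 1/4\le\theta\le1/2\}.$$
Let $\Delta(\lambda)$ be the smaller of the two slacks in (1) for the pair $(e_1,\lambda)$, divided by $\min(z,1)$ and minimized over $z>0$. We claim that $\Delta>0$ on $\Lambda$ for small $\varepsilon>0$.

For the plus sign, weak dominance holds on the main component by Section B.3. On the added component, $X_1\ge1$ and $W_\lambda\le-1/2$. So $\Delta\ge\varepsilon/2$.

For the minus sign, the gain slack is at least $(\frac23(1-\varepsilon)-\frac13-2\varepsilon)\min(z,5)$. The loss slack is at least $(\frac23(1-\varepsilon)-\frac13)\min(z,4)$. This proves the claim.

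The function $\Delta$ is continuous at every $\lambda\neq0$. For $z\ge1$, the normalized integrands are uniformly Lipschitz. For $z\le1$, their expectations are averages of tail probabilities, which converge uniformly as $\lambda$ converges. Also, the normalized integrands are bounded by $1+|W_\lambda|$. So $\Delta$ is continuous in the law, uniformly over bounded $\lambda$, for the distance $\int(1+|x|)\,d|P-P'|$.

Hence there is a bounded symmetric open set $\Lambda'\supset\Lambda$, with $0\notin\Lambda'$, such that $e_1\succcurlyeq_P\lambda$ for all $\lambda\in\Lambda'$ under every law close enough to $P_\varepsilon$.

*Step 2: the risk averter's optimum.* Under $P_0$, the criterion $-\mathbb E(1-W_\kappa)^2$ has the unique maximizer $\kappa^\circ=t(2/3,1/3,0,0)$ on $\mathbb K$. Here $t=\mathbb EW/\mathbb EW^2$ and $W=(2X_1+X_2)/3$. We have $\mathbb EW=17/6$, $\mathbb EW^2>20$ and $W\le19/3$, so $tW\le323/360<1$. Thus $U_u$ agrees with the quadratic criterion near $\kappa^\circ$. By concavity, $\kappa^\circ$ is the unique maximizer of $U_u$ on $\mathbb K$.

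Mix $P_\varepsilon$ with weight $\varepsilon'$ on the density proportional to $\exp(-2|x|^\nu)$, and call the resulting density $f$. It is invariant under rotations and reflections of $(x_3,y)$. As $\varepsilon,\varepsilon'\to0$, the concave criteria $U_u$ converge locally uniformly. So their maximizers on $\mathbb K$ exist and tend to $\kappa^\circ$. By symmetry and concavity, we can choose a maximizer $\bar\kappa$ with third coordinate zero.

Fix $\varepsilon$ and then $\varepsilon'$ small. Then $\bar\kappa$ is a positive multiple of a point of $\Lambda$, and the conclusion of Step 1 holds for all densities close to $f$.

*Step 3: the perturbation.* Fix $\nu<\nu'<1$ and put $a_j=j^{-1/\nu'}$. Following Ingham (1934), define
$$\phi_1(t)=\prod_{j\ge1}\Big(\frac{\sin a_jt}{a_jt}\Big)^2,\qquad\phi(x)=\phi_1(x_1)\phi_1(x_2)\phi_1(x_3)\phi_1(y),$$
where $x=(x_1,x_2,x_3,y)$. Each factor with $a_j|t|\ge2$ is at most $1/4$, and there are $\lfloor(|t|/2)^{\nu'}\rfloor$ such factors. Hence $0\le\phi(x)\le C\exp(-c|x|^{\nu'})$. Since $\sum_ja_j<\infty$, the Fourier transform of $\phi$ is supported in a cube $Q$ centred at zero. Put
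$$g(x)=y\,\phi(x)\cos(\tau\,\bar\kappa\cdot x+\vartheta).$$
This function is odd in $y$, and its Fourier transform is supported in $\pm\tau\bar\kappa+Q$. For large $\tau$, these two cubes lie in the symmetric cone $\mathcal C=\{t\lambda:t>0,\ \lambda\in\Lambda'\}$.

Let $h$ be the density of the image of the measure $y^2\phi(x)\,dx$ under $x\mapsto\bar\kappa\cdot x$. It is even and not null. So $hu'$ is integrable, is not null, and vanishes on $(1,\infty)$. Such a function cannot agree almost everywhere with an entire function, so its Fourier transform has unbounded support. We can therefore choose a large $\tau$ and a phase $\vartheta$ with
$$\int y\,u'(\bar\kappa\cdot x)\,g(x)\,dx=\int h(w)u'(w)\cos(\tau w+\vartheta)\,dw\ne0.\tag{8}$$

Let $R$ have density $f+\zeta g$, with $\zeta>0$ so small that $\zeta|g|\le f/2$ and Step 1 still applies. Then Assumption 3 holds and $\mathbb E\exp(|R|^\nu)<\infty$.

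*Step 4: verification.* Since $g$ is odd in $y$, the factors have the same law as under $f$.

A portfolio in $\mathcal C$ is prospect-dominated by a positive multiple of $e_1$. If $\lambda\notin\mathcal C$, the Fourier transform of $g$ vanishes on the line $\mathbb R\lambda$. So $W_\lambda$ has the same law as under $f$. By rotation invariance, this is the law of the factor portfolio $(\lambda_1,\lambda_2,(\lambda_3^2+\lambda_4^2)^{1/2},0)$. Thus $\mathbb K$ prospect-spans $\mathbb L$.

Finally, $\bar\kappa$ still maximizes $U_u$ on $\mathbb K$. The derivative of $U_u$ at $\bar\kappa$ in the direction of $Y$ is $\zeta$ times the integral in (8), and so is nonzero. Hence $\sup_{\mathbb L}U_u>\sup_{\mathbb K}U_u$. ∎
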